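\documentclass[reqno,11pt]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{{\rm d}}
\newcommand{\vol}{\operatorname{vol}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{Assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Sharp information limits for data assimilation]
{Sharp information limits for continuous data assimilation\\
of the 2D Navier--Stokes equations with additive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much information is needed to recover a randomly forced
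two-dimensional viscous flow. The flow fills a bounded domain with no-slip
boundary, the viscosity is arbitrary, and the noise is additive and excites
sufficiently many modes. Its realization is known, while the initial velocity
is not. Let $\chi_j$ be the Lyapunov exponents.

Suppose that sufficiently fine measurements are sent through a finite
memoryless channel. If the capacity exceeds $\sum_j(\chi_j+\alpha)^+$, then
almost sure synchronization at exponential rate $\alpha\ge0$ is possible for
every initial velocity. Below this value every algorithm fails, for almost
every initial velocity with respect to the invariant measure.

Suppose instead that the measurements carry a white noise of intensity
$\sigma$. We construct an estimator whose long-time average squared error in
the measured quantities is at most $2\sigma^2\sum_j\chi_j^+$, for any bounded
linear sensors and any initial velocity. For sufficiently fine sensors this
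constant is optimal as $\sigma\to0$, and it gives the exact asymptotics of the
stationary error of the optimal nonlinear filter.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A fluid model is started from a state that has been measured only in part, and
the instabilities of the flow amplify what was missed. Continuous data
assimilation counters this loss by feeding measurements into the model while it
runs. In the nudging algorithm of Azouani, Olson and Titi \cite{AOT}, the model
is relaxed with strength $\mu$ towards measurements $R_hu$ of the true velocity
$u$, taken at a length scale $h$. Bessaih, Ferrario, Landoulsi and Zanella
\cite{BFLZ} analyzed this algorithm for the equations
\begin{equation}\label{NS0}
\dd u+\big[-\nu\Delta u+(u\cdot\nabla)u+\nabla p\big]\dd t=f\,\dd t+G\,\dd W,
\qquad \operatorname{div}u=0,\qquad u|_{\partial D}=0,
\end{equation}
in a bounded planar domain $D$, and also for multiplicative noise. Their model
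is driven by the same Wiener process $W$ as the flow, so the only unknown is
the initial velocity $u_0$. For \eqref{NS0} they prove almost sure exponential
synchronization whenever
\begin{equation}\label{mustar}
\mu_*:=\frac2{\nu^2}\Big(\|G\|_{L_{HS}}^2+\frac1\nu\|f\|_{V^*}^2\Big)
<\mu\le\frac{\nu}{c_0h^2},
\end{equation}
where $c_0$ is an interpolation constant. See \cite{Kin,BDHPZ} for later
developments.

This is a sufficient condition for one algorithm, which receives exact real
numbers at every instant. Actual data are digitized or noisy, and carry a
finite amount of information per unit time. How much information does
synchronization require, and how accurate can the best algorithm be? The
long-time results that we know for the Navier--Stokes equations are upper
bounds. Nudging and 3DVAR with noisy data are treated in \cite{BOT,BLSZ}.
Sanz-Alonso and Stuart \cite{SS} show that the mean square error of the optimal
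filter is at most of the order of the noise variance.

For linear systems in finite dimensions both answers are classical. Let
$\Lambda$ be the sum of the real parts of the unstable eigenvalues. Under the
usual detectability and nondegeneracy conditions, the critical channel capacity
is $\Lambda$ (see \cite{MS}), and the Kalman--Bucy filter has output error
$2\sigma^2\Lambda$. For nonlinear systems on compact spaces, Kawan and Y\"uksel
\cite{KY} relate the critical capacity to topological and metric entropy.
Liberzon and Mitra \cite{LM} study estimation at a prescribed exponential rate.
For volume preserving systems, Kawan \cite{Kaw} bounds the bit rate that this
requires from below in terms of Lyapunov exponents, using work of Thieullen
\cite{Th}. A link between filter error and dynamical entropy is suggested by
Duncan's identity \cite{Dun}, and is explored numerically in \cite{CCL}.

\subsection{Summary of results and of the main difficulties}
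We answer both questions for \eqref{NS0}. As in \cite{BFLZ}, the path of $W$ is
known. We assume that the range of $G$ contains sufficiently many Stokes
eigenfunctions, their number depending on the data and on the rate $\alpha$
below (see Section \ref{sec:noise}). There is then a unique invariant measure
$\gamma$. Let $\chi_1\ge\chi_2\ge\cdots$ be its Lyapunov exponents, and set
\[
\Lambda(\alpha):=\sum_{j\ge1}(\chi_j+\alpha)^+,\qquad \alpha\ge0 .
\]
\begin{itemize}
\item[(i)] Let the measurements reach the model through a finite memoryless
channel of capacity $\mathcal C$. If $\mathcal C>\Lambda(\alpha)$ and
$\mu_*+2\alpha<\nu/(c_0h^2)$, there is an algorithm whose output $U$ satisfies
\[
e^{\alpha t}\|u(t)-U(t)\|_H\longrightarrow0\qquad\text{almost surely, for every }u_0 .
\]
If $\mathcal C<\Lambda(\alpha)$, this convergence has probability zero for
$\gamma$-almost every $u_0$, whatever is measured and whatever the algorithm
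(Theorem \ref{thm:cap}).

\item[(ii)] Let the data be $\dd Y=Ru\,\dd t+\sigma\,\dd\widetilde W$, where $R$
is any bounded linear observation operator. There is an estimator $U$ such that
\[
\limsup_{T\to\infty}\frac1T\int_0^T\|Ru-RU\|^2\,\dd t\le2\sigma^2\Lambda(0)
\qquad\text{almost surely, for every }u_0 .
\]
If $R=R_h$ with $h$ as in \eqref{mustar}, or if $R$ is the identity, the
constant cannot be improved as $\sigma\to0$ (Theorem \ref{thm:noise}). In these
cases the stationary mean square error $e_\sigma$ of the optimal filter for $Ru$
satisfies $e_\sigma/\sigma^2\to2\Lambda(0)$ (Corollary \ref{cor:filter}).
\end{itemize}
Neither threshold depends on the number or the position of the sensors, once
the resolution condition holds.

The phase space is infinite-dimensional, the solutions are not confined to a
bounded set, and no hyperbolicity is available. In particular, zero exponents
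are allowed. For the positive results we follow the solution with an
exponentially increasing precision, so that the nonlinear corrections eventually
become negligible. We count the possible next states as in the proof of Ruelle's
inequality, using the volume estimates of attractor theory \cite{Tem}. The
passage from this count to an estimator for noisy data adapts an idea of Barron
and Cover \cite{BC}.

For the negative results we must show that every prescribed sequence of states
is exponentially unlikely to follow the solution. There is no Lebesgue measure
on the phase space with which to do this. We use instead finitely many Gaussian
coordinates of the force that acted before the observation began. Nudging, used
as a control in the manner of \cite{GMR,FZ}, shows that these coordinates reach
all the relevant directions. The volume argument that follows is modeled on
Ma\~n\'e's proof of Pesin's entropy formula \cite{Man}. That randomness forces
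this formula to hold was discovered by Ledrappier and Young \cite{LY}. For the
periodic stochastic Navier--Stokes equations the formula was recently obtained
in \cite{SA1}, and the positivity of $\chi_1$ is the subject of \cite{SA2}. We
do not use these two papers.

Three limitations should be stated. We do not treat multiplicative noise, since
our proofs use a smooth stochastic flow. We do not decide when $\Lambda(\alpha)$
is positive; if it vanishes, any channel of positive capacity suffices. Finally,
we make no claim on the computational cost of the algorithms.

\subsection{Plan of the paper}
Section \ref{sec:setting} fixes the setting, and Section \ref{sec:exact} recalls
what is known for exact measurements. Channels of finite capacity are studied in
Section \ref{sec:cap}, and noisy measurements in Section \ref{sec:meas}. The
a priori estimates are proved in Appendix \ref{app}.

\section{Mathematical setting}\label{sec:setting}

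\subsection{Notations}
Logarithms are natural, and $C,c$ denote positive constants that may change from
line to line. For a compact operator $J$ with singular values
$s_1(J)\ge s_2(J)\ge\cdots$ we set
\[
\Psi(J):=\sum_{j\ge1}\log^+s_j(J)=\max_{d\ge0}\sum_{j\le d}\log s_j(J).
\]
This function is continuous in the operator norm. A stationary sequence of
positive random variables $(T_k)_{k\in\mathbb Z}$ is \emph{tempered} if
$k^{-1}\log T_k\to0$ a.s.\ as $k\to\pm\infty$. This holds whenever
$\log T_1-\log T_0$ has an integrable positive or negative part. Indeed, the
limit then exists by Birkhoff's theorem, and it is zero in probability.

\subsection{Functional spaces and operators}
Let $D\subset\mathbb R^2$ be a bounded smooth domain. The closures of the
compactly supported smooth solenoidal fields in $L^2$ and in $H^1$ are denoted
by $H$ and $V$, with $\|v\|_V=\|\nabla v\|_{L^2}$. We fix a dense sequence
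$(z_i)_{i\ge1}$ in $H$ with $\|z_i\|_H\le i$. Let $\Pi$ be the Leray projector
and $A$ the Stokes operator, with eigenfunctions $e_j$ and eigenvalues
$\lambda_j\ge cj$. The orthogonal projection onto the span of $e_1,\dots,e_N$ is
$P_N$. The bilinear map $B(v,w)=\Pi(v\cdot\nabla)w$ satisfies
$\langle B(v,w),w\rangle=0$ and, by Ladyzhenskaya's inequality,
\begin{equation}\label{B}
|\langle B(w,v),w\rangle|\le\|v\|_V\|w\|_H\|w\|_V,\qquad
\|B(v,w)\|_{V^*}^2\le\|v\|_H\|v\|_V\|w\|_H\|w\|_V .
\end{equation}

\subsection{Assumptions on the stochastic term}\label{sec:noise}
Let $W$ be a two-sided cylindrical Wiener process on a separable Hilbert space
$\mathcal U$, with $W(0)=0$. Throughout, $\nu>0$, $f\in V^*$ and
$G\in L_{HS}(\mathcal U,H)$. Equation \eqref{NS0} reads
\begin{equation}\label{NS}
\dd u+[\nu Au+B(u,u)]\,\dd t=f\,\dd t+G\,\dd W .
\end{equation}
It is solved path by path after subtracting the stochastic convolution (see
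e.g.\ \cite{BL}). Outside one null set this gives, for all $s\in\mathbb Z$ and
$x\in H$, a unique solution $t\mapsto\varphi_{s,t}(x)$ in
$C([s,\infty);H)\cap L^2_{loc}([s,\infty);V)$ that starts from $x$ at time $s$.
The map $\varphi_{s,t}$ depends only on the increments of $W$ in $[s,t]$.

\begin{Assumption}\label{ass:A}
There is a probability measure $\gamma$ on $H$ such that, for every $x\in H$,
the law of $\varphi_{0,t}(x)$ converges weakly to $\gamma$ as $t\to\infty$.
\end{Assumption}

The second assumption depends on a parameter $\alpha\ge0$. It is needed only for
the negative results.

\begin{Assumption}[Condition $(N_\alpha)$]
The closure of the range of $G$ contains $P_NH$, for some $N$ with
$\nu\lambda_{N+1}\ge\mu_*+2\alpha$.
\end{Assumption}

By \cite[Theorem 2.6]{FZ}, Assumption \ref{ass:A} holds if the range of $G$
contains $P_NH$ for a sufficiently large $N$, depending on $\nu$, $f$ and the
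size of $G$. In particular, if every $e_j$ is in the range of $G$, both
assumptions hold for all $\nu$, $f$ and $\alpha$.

Assumption \ref{ass:A} is in force from now on. It implies that $\gamma$ is the
only invariant measure of the transition kernel at any fixed positive time.
Hence there is a \emph{stationary solution} $(u(t))_{t\in\mathbb R}$ with
marginals $\gamma$, such that the past of $u$ and of the noise at any time is
independent of the later increments of $W$. The unit time shift of $(u,W)$ is
invertible and ergodic \cite[Chapter I]{Kif}. We write $\EE_\gamma$ for
expectations with respect to this solution. An almost sure statement about its
evolution for $t\ge0$ holds almost surely for $\gamma$-a.e.\ initial velocity.

\subsection{Lyapunov exponents}
Given a solution $u$, let $J_{s,t}=D\varphi_{s,t}(u(s))$. This is the solution
operator, for $g=0$, of
\begin{equation}\label{lin}
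\partial_tw+\nu Aw+B(u,w)+B(w,u)=g .
\end{equation}
We also set
\[
a_{s,t}:=\frac1\nu\int_s^t\|u(r)\|_V^2\,\dd r,\qquad M_{s,t}:=C_\nu e^{2a_{s,t}},
\]
where $C_\nu\ge2$ is the constant of Lemma \ref{lem:flow}. By \eqref{avg} below
and Birkhoff's theorem, $\EE_\gamma a_{0,1}\le\mu_*$. By Lemma \ref{lem:vol} and
Kingman's theorem, the limits
\[
\chi_j:=\lim_{n\to\infty}\frac1n\log s_j(J_{0,n})\in[-\infty,\infty)
\]
exist a.s.\ for the stationary solution. They are deterministic, and
$\chi_1+\dots+\chi_d\le c_1\mu_*-c_D\nu d^2$, with $c_1$ an absolute constant.
Thus $\Lambda$ is finite and continuous, and
\begin{equation}\label{Lbound}
\Lambda(\alpha)\le c_1\mu_*+\frac{\alpha^2}{4c_D\nu}.
\end{equation}

\section{Data assimilation with exact measurements}\label{sec:exact}

An interpolant at scale $h$ is a linear map $R_h:V\to[L^2(D)]^2$ such that
\begin{equation}\label{interp}
\|v-R_hv\|_{L^2}^2\le c_0h^2\|v\|_V^2,\qquad v\in V.
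\end{equation}
Cell averages and spectral projections are the usual examples. The nudging
equation is
\begin{equation}\label{nudge}
\dd v+[\nu Av+B(v,v)]\,\dd t=f\,\dd t+G\,\dd W-\mu\Pi R_h(v-u)\,\dd t .
\end{equation}
It involves $u$ only through $R_hu$. We shall use the following result.

\begin{theorem}[{\cite[Lemma 5.4 and Appendix B]{BFLZ}}]\label{thm:BFLZ}
Let $u$ solve \eqref{NS} with $u(0)=u_0\in H$. Then, almost surely,
\begin{equation}\label{avg}
\limsup_{t\to\infty}a_{0,t}/t\le\mu_* .
\end{equation}
If $v$ solves \eqref{nudge} and $0<\mu\le\nu/(c_0h^2)$, then, almost surely,
\[
\|u(t)-v(t)\|_H^2\le e^{-\mu t+a_{0,t}}\|u(0)-v(0)\|_H^2,\qquad t\ge0 .
\]
\end{theorem}

\section{Data assimilation with limited information: the finite capacity case}
\label{sec:cap}

A \emph{channel} is a stochastic matrix $p(\mathsf y|\mathsf x)$ between two
finite alphabets. It is used at the times $n=1,2,\dots$. Given $(u,W)$, the
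earlier outputs and the input $\mathsf x_n$, the output $\mathsf y_n$ has law
$p(\cdot|\mathsf x_n)$. Let $\mathcal C$ be its Shannon capacity. An error-free
line carrying $b$ bits per unit time has $\mathcal C=b\log2$. We need two
classical facts \cite[Chapters 4 and 5]{Gal}.
\begin{itemize}
\item[(C1)] If $\beta<\mathcal C$ and $n$ is large, one of $e^{\beta n}$ messages
can be sent in $n$ uses of the channel, with maximal error probability at most
$e^{-cn}$.
\item[(C2)] There is a law $p_*$ on the outputs such that
$\sum_{\mathsf y}p(\mathsf y|\mathsf x)\log\big(p(\mathsf y|\mathsf x)/p_*(\mathsf y)\big)
\le\mathcal C$ for all $\mathsf x$.
\end{itemize}
A \emph{scheme} consists of two measurable rules that do not depend on $u_0$.
The sender computes $\mathsf x_n$ from $(R_hu(s),W(s))_{0\le s\le n}$. The
receiver computes $U(t)\in H$ from $(W(s))_{0\le s\le t}$ and
$(\mathsf y_n)_{n\le t}$.

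\begin{theorem}\label{thm:cap}
Let Assumption \ref{ass:A} hold and let $\alpha\ge0$.
\begin{itemize}
\item[(i)] Suppose that $\mathcal C>\Lambda(\alpha)$, and that $R_h$ satisfies
\eqref{interp} with $\mu_*+2\alpha<\nu/(c_0h^2)$. Then there is a scheme such
that, for every $u_0\in H$,
\[
\limsup_{t\to\infty}\frac1t\log\|u(t)-U(t)\|_H<-\alpha\qquad\PP\text{-a.s.}
\]
\item[(ii)] Suppose that $\mathcal C<\Lambda(\alpha)$ and that $(N_\alpha)$
holds. Then, for every scheme and for $\gamma$-a.e.\ $u_0$,
\[
\PP\Big(\lim_{t\to\infty}e^{\alpha t}\|u(t)-U(t)\|_H=0\Big)=0 .
\]
If $\alpha=0$, there is moreover $\eta>0$, independent of the scheme, such that
a.s., for all large $n$, we have $\|u(k)-U(k)\|_H>\eta$ for more than $\eta n$ of
the times $k=1,\dots,n$. These statements remain true if the sender sees the
whole of $(u,W)$ and all the earlier outputs.
\end{itemize}
\end{theorem}

\subsection{Synchronization above the threshold}
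The first lemma lists the places where the solution can be at time $t$, given an
approximation at time $s$.

\begin{lemma}\label{lem:list}
For integers $s<t$, $x\in H$ and $\rho,\rho'>0$ one can define a nonempty finite
list $\mathcal S=\mathcal S_{s,t}(x,\rho,\rho')$ of points of $H$, depending
measurably on $x$ and on the increments of $W$ in $[s,t]$, with the following
property. If $u$ is a solution, $q\ge\max(1,\rho/\rho')$ and
\[
\|u(s)-x\|_H\le\rho,\qquad16\,qM_{s,t}\,\rho\le1,
\]
then $\operatorname{dist}(u(t),\mathcal S)\le\frac23\rho'$ and
$\log\#\mathcal S\le\Psi(24qJ_{s,t})$.
\end{lemma}

\begin{proof}
Fix a sequence of finite rank operators that is norm dense among the compact
operators on $H$. Let $T$ be its first member within $\frac1{16}$ of
$(\rho/\rho')D\varphi_{s,t}(x)$. The image of the unit ball under $T$ is an
ellipsoid. Let $\mathcal E$ be the $d$-dimensional ellipsoid formed by its
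semi-axes longer than $\frac14$. Let $\mathcal N$ be a maximal
$\frac14$-separated subset of $\mathcal E$, chosen once for each $T$, and set
\[
\mathcal S:=\varphi_{s,t}(x)+\rho'\mathcal N .
\]
The open $d$-dimensional balls of radius $\frac18$ centered on $\mathcal N$ are
disjoint and lie in $\frac32\mathcal E$. Hence
$\#\mathcal N\le\prod_{j\le d}12s_j(T)$.

Put $J=(\rho/\rho')J_{s,t}$. By \eqref{C11}, $\|J-T\|\le\frac18$. So
$s_j(T)\le2s_j(J)$ for $j\le d$, which gives the bound on $\#\mathcal S$. The
image of the unit ball under $J$ lies within $\frac18+\frac14+\frac14=\frac58$
of $\mathcal N$. Finally, \eqref{C11} gives
\[
\|u(t)-\varphi_{s,t}(x)-J_{s,t}(u(s)-x)\|_H\le\tfrac12M_{s,t}\rho^2\le\tfrac1{32}\rho',
\]
and $\frac58+\frac1{32}<\frac23$.
\end{proof}

Given $\alpha'>0$ and an integer $\tau\ge1$, we use the notation
\begin{equation}\label{blocks}
q=e^{\alpha'\tau},\quad\rho_n=q^{-n},\quad
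\psi_n=\Psi(24qJ_{n\tau,(n+1)\tau}),\quad
\mathcal S_n(x)=\mathcal S_{n\tau,(n+1)\tau}(x,\rho_n,\rho_{n+1}).
\end{equation}
By Lemma \ref{lem:LLN}, for every $u_0\in H$, almost surely,
\begin{equation}\label{LLN}
\frac1n\sum_{k<n}\psi_k\to\EE_\gamma\psi_0,\qquad
\frac{a_{0,t}}t\to\EE_\gamma a_{0,1},\qquad
M_{n\tau,(n+1)\tau}=e^{o(n)} .
\end{equation}
In particular $16qM_{n\tau,(n+1)\tau}\rho_n\le1$ for all large $n$. By Lemma
\ref{lem:mean}, $\tau^{-1}\EE_\gamma\psi_0\to\Lambda(\alpha')$ as $\tau\to\infty$.

\begin{proof}[Proof of Theorem \ref{thm:cap}(i)]
Let $\mu=\nu/(c_0h^2)$. Choose $\alpha'>\alpha$ with $\Lambda(\alpha')<\mathcal C$
and $\mu_*+2\alpha'<\mu$. Then choose $\tau$ such that
$\beta:=(\EE_\gamma\psi_0+2\log2)/\tau<\mathcal C$.

\emph{Step 1: encoding the solution.} The sender solves \eqref{nudge} with
$v(0)=0$. By Theorem \ref{thm:BFLZ}, $\|v(n\tau)-u(n\tau)\|_H=o(\rho_n)$. Set
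$x_0=0$. At time $(n+1)\tau$ the sender selects a point $x_{n+1}$ within
$\frac34\rho_{n+1}$ of $v((n+1)\tau)$ and produces a binary word, as follows. If
$\mathcal S_n(x_n)$ contains such a point, the first one is taken. The word is
then $0$ followed by its position in the list, written with
$\lceil\log_2\#\mathcal S_n(x_n)\rceil$ bits. Otherwise the first suitable $z_i$
is taken, and the word consists of $i$ ones and a zero. Knowing $W$, one can
split the concatenated words and recover the points $x_n$ in turn.

For large $n$ we have $\|x_n-u(n\tau)\|_H\le\rho_n$. By Lemma \ref{lem:list} the
first alternative therefore occurs for all large $n$, and the word has at most
$2+\psi_n/\log2$ bits. By \eqref{LLN}, the number of bits produced in $(s,t]$ is
at most $(\beta(t-s)+o(t))/\log2$, uniformly in $0\le s\le t$.

\emph{Step 2: transmission.} Fix $\beta<\beta_1<\beta_2<\mathcal C$. Divide time
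into consecutive frames, the $j$-th of length $j$. The bits wait in a queue. At
the start of frame $j$, the oldest $\lfloor\beta_1j/\log2\rfloor$ bits, or all of
them if there are fewer, are removed to form packet $j$. During the frame the
sender transmits packet $j$ together with copies of the packets
$1,\dots,\lfloor j^{1/3}\rfloor$. For large $j$ there are at most $e^{\beta_2j}$
possible messages, and we use the codes of (C1). For small $j$ we use any code.

By the Borel--Cantelli lemma only finitely many frames are decoded wrongly. The
receiver keeps the latest copy of each packet, so from some time on all its
copies are correct. The queue is filled at rate at most $\beta$, up to $o(t)$,
and is served at rate $\beta_1>\beta$ in frames of length $O(\sqrt t)$. Counting
from the last time the queue was emptied, we see that a word produced at time
$t$ arrives by time $t+o(t)$.

\emph{Step 3: the estimate.} At time $t$ the receiver takes the last point
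$x_{n(t)}$ with $n(t)\tau\le t$ that it can decode, and sets
$U(t)=\varphi_{n(t)\tau,t}(x_{n(t)})$. For large $t$ this point is correct and
$t-n(t)\tau=o(t)$. Hence $a_{n(t)\tau,t}=o(t)$ by \eqref{LLN}, and \eqref{Lip}
gives
\[
\|u(t)-U(t)\|_H\le M_{n(t)\tau,t}\,\rho_{n(t)}=e^{-\alpha't+o(t)} .\qedhere
\]
\end{proof}

\subsection{The probability of guessing a trajectory}
In this subsection $u$ is the stationary solution, $(N_\alpha)$ holds and
$\Lambda(\alpha)>0$. We write $J_k=J_{k,k+1}$ and $M_k=M_{k,k+1}$. Let $d\ge1$ be
the number of exponents greater than $-\alpha$, so that
$\Lambda(\alpha)=\chi_1+\dots+\chi_d+d\alpha$.

The operators $J_k$ are compact and $\log^+\|J_0\|$ is integrable. The
multiplicative ergodic theorem (\cite{Rue}, and \cite[Theorem 2.10]{GQ}, which
does not require injectivity) gives a stationary splitting $H=E_k\oplus F_k$ with
\[
\dim E_k=d,\quad J_kE_k=E_{k+1},\quad J_kF_k\subset F_{k+1},\quad
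\limsup_{n\to\infty}\frac1n\log\|J_{0,n}|_{F_0}\|\le\chi_{d+1}.
\]
The projection $\pi_k$ onto $E_k$ along $F_k$ has tempered norm, and the cocycle
restricted to the spaces $E_k$ has exponents $\chi_1,\dots,\chi_d$. We denote
this restriction by $J^E$, and its volume expansion factor by $\det J^E$. Since
these exponents are finite, $\log\det J_0^E$ is integrable, and so is
$\log^+\|(J_0^E)^{-1}\|$. The finite-dimensional theorem then yields
\begin{equation}\label{MET}
\frac1n\log\det J^E_{0,n}\to\chi_1+\dots+\chi_d,\qquad
\frac1n\log\|(J^E_{-n,0})^{-1}\|\to-\chi_d .
\end{equation}

We first show that the past force reaches every direction of $E_0$. Let
$(\phi_i)$ be an orthonormal basis of $L^2(-\infty,0;\mathcal U)$, obtained by
joining bases of the spaces $L^2(-m,-m+1;\mathcal U)$, $m\ge1$. For
$g\in L^2(-\infty,0;H)$ with bounded support, let $\mathcal Ag=w(0)$, where $w$
solves \eqref{lin} and vanishes before the support of $g$.

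\begin{lemma}\label{lem:reach}
Almost surely, the vectors $\pi_0\mathcal A(G\phi_i)$ span $E_0$.
\end{lemma}

\begin{proof}
Their span $E'$ is finite-dimensional, hence closed. By \eqref{energy},
$\mathcal A$ is bounded on each space $L^2(-m,0;H)$. So $(N_\alpha)$ shows that
$\pi_0\mathcal Ag\in E'$ whenever $g$ takes values in $P_NH$.

Let $\xi\in E_0$, and let $w$ solve \eqref{lin} on $[-m,0]$ with the nudging term
$g=-\frac12\nu\lambda_{N+1}P_Nw$ and with $w(-m)=(J^E_{-m,0})^{-1}\xi$. Then
$w(0)=\xi+\mathcal Ag$, so $\xi-\pi_0w(0)\in E'$. From \eqref{B} and the
inequality $\|w\|_V^2+\lambda_{N+1}\|P_Nw\|_H^2\ge\lambda_{N+1}\|w\|_H^2$ we get
\[
\frac{\dd}{\dd t}\|w\|_H^2\le\Big(\frac1\nu\|u\|_V^2-\nu\lambda_{N+1}\Big)\|w\|_H^2 .
\]
By \eqref{MET} and Birkhoff's theorem,
\[
\|w(0)\|_H^2\le\exp\big((\mu_*-\nu\lambda_{N+1}-2\chi_d+o(1))m\big)\|\xi\|_H^2 .
\]
This tends to zero as $m\to\infty$, because $-\chi_d<\alpha$. Hence $\xi\in E'$.
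\end{proof}

Let $\PP_W$ be the conditional probability given $(W(t))_{t\ge0}$. It is obtained
by integrating over the past of $(u,W)$. By a \emph{cover} we mean a countable
family of events $\Gamma$, determined by $(u,W)$, whose union has probability one.

\begin{prop}\label{prop:ball}
Let $0<\beta<\Lambda(\alpha)$. There is a stationary sequence of random positive
integers $m_k$, determined by $(u,W)$, with
\[
|m_{k+1}-m_k|\le1,\qquad m_k=o(k),\qquad16eM_k\,e^{-m_k}\le1,
\]
and with the following property. For each $k_0\ge0$ there are a cover and
constants $C_\Gamma$ such that, almost surely, for all $n\ge k_0$, all $x_k\in H$
and all $\rho_k>0$,
\begin{equation}\label{ball}
\PP_W\Big(\Gamma\cap\big\{\|u(k)-x_k\|_H\le\rho_k\le e^{-m_k-\alpha k}
\text{ for }k_0\le k\le n\big\}\Big)\le C_\Gamma e^{-\beta n}.
\end{equation}
\end{prop}

\begin{proof}
Set $2\varepsilon=\Lambda(\alpha)-\beta$ and fix $\chi_{d+1}<b<b'<\chi_d$.

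\emph{Step 1: adapted norms.} Define
\[
|v|_k=\sum_{j\ge0}e^{b'j}\|(J^E_{k-j,k})^{-1}v\|_H\quad(v\in E_k),\qquad
|v|_k=\sum_{j\ge0}e^{-bj}\|J_{k,k+j}v\|_H\quad(v\in F_k),
\]
and $|v|_k=\max(|\pi_kv|_k,|v-\pi_kv|_k)$ for $v\in H$. Then
\begin{equation}\label{hyp}
|J_kv|_{k+1}\ge e^{b'}|v|_k\ \text{ on }E_k,\qquad
|J_kv|_{k+1}\le e^{b}|v|_k\ \text{ on }F_k .
\end{equation}
Let $\kappa_k^E$ and $\kappa_k^F$ be the same two series with operator norms.
They are finite and at least $1$, and
\[
\kappa^E_{k+1}\le\big(1+e^{b'}\|(J_k^E)^{-1}\|\big)\kappa^E_k,\qquad
\kappa^F_k\le\big(1+e^{-b}\|J_k\|\big)\kappa^F_{k+1}.
\]
Hence they are tempered. So is $\kappa_k=(1+\|\pi_k\|)(\kappa_k^E+\kappa_k^F)$, and
\[
\tfrac12\|v\|_H\le|v|_k\le\kappa_k\|v\|_H,\qquad\|\pi_kv\|_H\le|v|_k .
\]
Choose $\delta\in(0,\frac1{16})$ with $e^b+\delta\le e^{b'}-\delta$ and
$(1-\delta e^{-b'})^{-d}\le e^\varepsilon$. The sequence
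$T_k=4M_k\kappa_k\kappa_{k+1}/\delta$ is tempered, so
\[
m_k:=\max_{j\in\mathbb Z}\big(\lceil\log T_{k+j}\rceil-|j|\big)
\]
is finite. It has increments of size at most one, hence $m_k=o(k)$. Also
$e^{m_k}\ge T_k\ge16eM_k$.

\emph{Step 2: cones.} Let $\mathcal K_k=\{v:|v|_k=|\pi_kv|_k\}$. Suppose that $x$
and $x'$ lie within $2e^{-m_k}$ of $u(k)$, and that $\Delta=x-x'\in\mathcal K_k$.
Write
\[
\Delta':=\varphi_{k,k+1}(x)-\varphi_{k,k+1}(x')=J_k\Delta+r .
\]
By \eqref{C11}, $\|r\|_H\le2M_ke^{-m_k}\|\Delta\|_H$. Therefore
\[
|r|_{k+1}\le\frac\delta{\kappa_k}|\Delta|_k\le\delta\|\pi_k\Delta\|_H\le\delta|\Delta|_k .
\]
Together with \eqref{hyp}, this gives
\begin{equation}\label{cone}
\Delta'\in\mathcal K_{k+1},\qquad
\|(J_k^E)^{-1}\pi_{k+1}\Delta'\|_H\ge(1-\delta e^{-b'})\|\pi_k\Delta\|_H .
\end{equation}

\emph{Step 3: Gaussian coordinates.} Let $I$ be a set of $d$ indices, and let
$[-m,0]$ contain the supports of the $\phi_i$ with $i\in I$. Extend these
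functions by zero, and put
\[
\vartheta=\Big(\int\langle\phi_i,\dd W\rangle\Big)_{i\in I},\qquad
W^\perp(t)=W(t)-\sum_{i\in I}\vartheta_i\int_0^t\phi_i(s)\,\dd s .
\]
The vector $\vartheta$ is standard Gaussian in $\mathbb R^d$. It is independent of
the $\sigma$-field $\mathcal G$ generated by $W^\perp$ and $(u(t))_{t\le-m}$, and
$(W(t))_{t\ge0}$ is $\mathcal G$-measurable. For $\zeta\in\mathbb R^d$ let
$u^\zeta$ agree with $u$ up to time $-m$, and afterwards solve \eqref{NS} with
$W^\perp+\sum_i\zeta_i\int_0^\cdot\phi_i$ in place of $W$. This family is
$\mathcal G$-measurable, and $u=u^\vartheta$. By Lemma \ref{lem:flow}, the map
$\zeta\mapsto u^\zeta(k)$ is $C^1$ for $k\ge0$. Its partial derivatives at
$\vartheta$ are $J_{0,k}\mathcal A(G\phi_i)$.

For integers $k_1\ge k_0$ and $j\ge1$, let $\Gamma=\Gamma(I,k_1,j)$ be the event
that $(u,W)$ lies in the invariant set of full measure on which Steps 1 and 2 are
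valid, that $|\vartheta|\le j$, and that the following hold:
\begin{itemize}
\item[(a)] for all $\zeta,\zeta'$ within $1/j$ of $\vartheta$, the vector
$\Delta=u^\zeta(k_1)-u^{\zeta'}(k_1)$ belongs to $\mathcal K_{k_1}$ and satisfies
$\|\pi_{k_1}\Delta\|_H\ge|\zeta-\zeta'|/j$;
\item[(b)] $\det J^E_{k_1,n}\ge j^{-1}e^{(\chi_1+\dots+\chi_d-\varepsilon)n}$ for
all $n\ge k_1$.
\end{itemize}
These events form a cover. Indeed, by Lemma \ref{lem:reach} there is a.s.\ a set
$I$ for which the vectors $\pi_0\mathcal A(G\phi_i)$, $i\in I$, are a basis of
$E_0$. By \eqref{hyp}, for large $k_1$ every nontrivial combination $v$ of the
vectors $J_{0,k_1}\mathcal A(G\phi_i)$ satisfies
$|v-\pi_{k_1}v|_{k_1}<\frac12|\pi_{k_1}v|_{k_1}$. For large $j$, property (a) then
follows from the continuity of the derivative, and (b) follows from \eqref{MET}.

\emph{Step 4: volumes.} Fix such a $\Gamma$. We may assume $n\ge k_1$. Freeze the
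variables that generate $\mathcal G$. Since the Gaussian density is at most one,
it suffices to bound the Lebesgue measure of the set of values of $\vartheta$ for
which the event in \eqref{ball} occurs. Split this set into at most $C(j,d)$
pieces $\Theta$ of diameter at most $1/j$. In a nonempty piece select one value.
In what follows $u$, $J_k$, $\pi_k$, $\mathcal K_k$ and $m_k$ refer to that value.

For $\zeta\in\Theta$ and $k_1\le k\le n$, both $u^\zeta(k)$ and $u(k)$ are within
$\rho_k$ of $x_k$. Hence
\begin{equation}\label{close}
\|u^\zeta(k)-u(k)\|_H\le2e^{-m_k-\alpha k}.
\end{equation}
By (a) and Step 2, $u^\zeta(k)-u^{\zeta'}(k)\in\mathcal K_k$ for all
$\zeta,\zeta'\in\Theta$ and $k_1\le k\le n$. Let
$\Theta_k=\{\pi_ku^\zeta(k):\zeta\in\Theta\}\subset E_k$, and let $\vol$ denote
$d$-dimensional outer Lebesgue measure. By \eqref{cone}, $\Theta_k$ is the image of
$(J_k^E)^{-1}\Theta_{k+1}$ under a map with Lipschitz constant
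$(1-\delta e^{-b'})^{-1}$. Thus
\[
\vol\Theta_k\le e^\varepsilon\,(\det J_k^E)^{-1}\vol\Theta_{k+1},\qquad k_1\le k<n .
\]
By (a), $\vol\Theta\le j^d\vol\Theta_{k_1}$. By \eqref{close}, $\Theta_n$ lies in a
ball of radius $2\kappa_ne^{-m_n-\alpha n}\le e^{-\alpha n}$. Using (b), we
conclude that
\[
\vol\Theta\le C(j,d)\,e^{2\varepsilon n}e^{-(\chi_1+\dots+\chi_d)n}e^{-d\alpha n}
=C(j,d)\,e^{-\beta n}.
\]
This bound is uniform in the frozen variables and in $(x_k,\rho_k)$, which proves
\eqref{ball}.
\end{proof}

For $\alpha=0$ we need a version in which the precision is fixed and a small
proportion of the guesses may be wrong. We obtain it by correcting the wrong
guesses at random.

\begin{prop}\label{prop:mean}
Assume $(N_0)$ and let $0<\beta<\Lambda(0)$. There are $\eta>0$, a cover and
constants $C_\Gamma$ such that, almost surely, for all $n$ and all
$g_1,\dots,g_n\in H$,
\begin{equation}\label{meanball}
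\PP_W\Big(\Gamma\cap\big\{\#\{1\le k\le n:\|u(k)-g_k\|_H>\eta\}\le\eta n\big\}\Big)
\le C_\Gamma e^{-\beta n}.
\end{equation}
\end{prop}

\begin{proof}
Choose $\varepsilon>0$ with $\beta+4\varepsilon<\Lambda(0)$. Apply Proposition
\ref{prop:ball} with $\alpha=0$, $k_0=0$ and the exponent $\beta+4\varepsilon$.
Put $p=1-e^{-\varepsilon}$ and $c_k=\log(3/p)+\Psi(24eJ_{k-1})$. This variable is
integrable by \eqref{Psi}. Choose $\bar c>0$ and an integer $\bar m\ge1$ so large
that
\[
c_k':=c_k\big(\mathbf 1_{\{c_k>\bar c\}}+\mathbf 1_{\{m_k>\bar m\}}\big)
\]
has mean less than $2\varepsilon$. Set $\eta=\min(e^{-\bar m},\varepsilon/\bar c)$.

Using $(W(t))_{t\ge0}$ and independent randomness, generate pairs $(x_k,\ell_k)$ as
follows. For $i,\ell\ge1$, take $(x_0,\ell_0)=(z_i,\ell)$ with probability
$2^{-i-\ell}$. At step $k\ge1$, with probability $1-p$ take
$(x_k,\ell_k)=(g_k,\bar m)$. With probability $p$, choose $\ell_k-\ell_{k-1}$
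uniformly in $\{-1,0,1\}$, and then choose $x_k$ uniformly in
$\mathcal S_{k-1,k}(x_{k-1},e^{-\ell_{k-1}},e^{-\ell_k})$. Say that step $k$
\emph{succeeds} if $\ell_k=\max(\bar m,m_k)$ and $\|u(k)-x_k\|_H\le e^{-\ell_k}$.
Under $\PP_W$ the generated sequence is independent of the past of $(u,W)$. So, for
each $\Gamma$ in the cover of Proposition \ref{prop:ball},
\begin{equation}\label{succ}
\PP_W\big(\Gamma\cap\{\text{steps }0,\dots,n\text{ succeed}\}\big)
\le C_\Gamma e^{-(\beta+4\varepsilon)n}.
\end{equation}

Now condition on $(u,W)$. Step $0$ succeeds with some probability $p_0>0$. If step
$k-1$ has succeeded, then step $k$ succeeds with probability at least $e^{-c_k}$,
by Lemma \ref{lem:list} with $q=e$. If $m_k\le\bar m$ and
$\|u(k)-g_k\|_H\le\eta$, it succeeds with probability at least $e^{-\varepsilon}$.
By Birkhoff's theorem, the events
\[
\Gamma'_j=\Big\{p_0\ge e^{-j},\ \sum_{k=1}^nc'_k\le2\varepsilon n+j\text{ for all }n\Big\}
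\]
form a cover. Suppose that $\Gamma_j'$ occurs and that at most $\eta n$ of the $g_k$
are wrong by more than $\eta$. Then the steps $0,\dots,n$ all succeed with
probability at least
\[
p_0\exp\Big(-\varepsilon n-\bar c\,\eta n-\sum_{k=1}^nc_k'\Big)\ge e^{-2j-4\varepsilon n}.
\]
Comparison with \eqref{succ} proves \eqref{meanball} for the cover formed by the
events $\Gamma\cap\Gamma_j'$.
\end{proof}

\subsection{Failure below the threshold}

\begin{proof}[Proof of Theorem \ref{thm:cap}(ii)]
We work with the stationary solution. If $\alpha=0$, choose
$\mathcal C<\beta<\Lambda(0)$, and let $O_n$ be the event in \eqref{meanball} with
$g_k=U(k)$. If $\alpha>0$, choose $\alpha'\in(0,\alpha)$ and $\beta$ with
$\mathcal C<\beta<\Lambda(\alpha')$. In this case let $O_n$ be the event in
\eqref{ball} for the parameter $\alpha'$, with $x_k=U(k)$ and
$\rho_k=e^{-\alpha k}$. Since $m_k=o(k)$, the condition
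$\rho_k\le e^{-m_k-\alpha'k}$ holds for all large $k$. In both cases it suffices to
show that, for each $k_0$ and $\Gamma$, a.s.\ only finitely many $O_n$ occur.

Let $D_n=\prod_{k\le n}p(\mathsf y_k|\mathsf x_k)/p_*(\mathsf y_k)$. By (C2) and the
strong law for bounded martingale differences,
$\limsup_n n^{-1}\log D_n\le\mathcal C$ a.s. For a fixed string
$\mathsf w=(\mathsf w_1,\dots,\mathsf w_n)$, let $O_n(\mathsf w)$ be the event
obtained from $O_n$ by giving $\mathsf w$ to the receiver. Then $U(0),\dots,U(n)$
are functions of $(W(t))_{t\ge0}$, so
$\PP(O_n(\mathsf w))\le C_\Gamma e^{-\beta n}$. Given $(u,W)$, the output equals
$\mathsf w$ with probability $\prod_kp(\mathsf w_k|\mathsf x_k)$. Therefore
\[
\EE\big[\mathbf 1_{O_n}D_n^{-1}\big]
\le\sum_{\mathsf w}\PP(O_n(\mathsf w))\prod_{k\le n}p_*(\mathsf w_k)
\le C_\Gamma e^{-\beta n}.
\]
For $\mathcal C<\beta'<\beta$, the series
$\sum_n\mathbf 1_{O_n}e^{\beta'n}D_n^{-1}$ thus converges a.s. Since
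$e^{\beta'n}D_n^{-1}\to\infty$, only finitely many $O_n$ occur.
\end{proof}

\section{Data assimilation with limited information: the noisy measurement case}
\label{sec:meas}

Let $K$ be a separable Hilbert space and $R:V\to K$ a bounded linear operator.
The data are now
\[
Y(t)=\int_0^tRu(s)\,\dd s+\sigma\widetilde W(t),\qquad\sigma>0,
\]
where $\widetilde W$ is a cylindrical Wiener process on $K$, independent of
$(u,W)$. An \emph{estimator} is a progressively measurable functional $U$ of
$(W(t),Y(t))_{t\ge0}$ whose paths lie a.s.\ in $L^2_{loc}([0,\infty);V)$.

We call $R$ \emph{determining} if, for the stationary solution, $u(0)$ is a.s.\ a
measurable function of $(W(t),Ru(t))_{t\le0}$. The embedding of $V$ in $H$ is
determining. So is every interpolant $R_h$ with $\mu_*<\nu/(c_0h^2)$. Indeed, solve
\eqref{nudge} with $\mu=\nu/(c_0h^2)$ and $v(-m)=0$. By Theorem \ref{thm:BFLZ},
$v(0)\to u(0)$ in probability as $m\to\infty$.

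\subsection{Pathwise accuracy}

\begin{theorem}\label{thm:noise}
Let Assumption \ref{ass:A} hold.
\begin{itemize}
\item[(i)] For every $R$ and every $\sigma>0$ there is an estimator $U$ such that,
for every $u_0\in H$,
\[
\limsup_{T\to\infty}\frac1T\int_0^T\|Ru(t)-RU(t)\|_K^2\,\dd t\le2\sigma^2\Lambda(0)
\qquad\PP\text{-a.s.}
\]
\item[(ii)] Suppose that $(N_0)$ holds and that $R$ is determining. For every
$\beta<\Lambda(0)$ there is $\sigma_0>0$ such that, for $\sigma<\sigma_0$, every
estimator $U$ satisfies, for $\gamma$-a.e.\ $u_0$,
\[
\liminf_{T\to\infty}\frac1T\int_0^T\|Ru(t)-RU(t)\|_K^2\,\dd t\ge2\sigma^2\beta
\qquad\PP\text{-a.s.}
\]
\end{itemize}
\end{theorem}

Both parts rest on one identity. Consider the filtration generated by the whole of
$(u,W)$ and by the past of $\widetilde W$. For a $K$-valued progressive process $y$
with locally square integrable paths, set
\[
L_T(y)=\exp\Big(\frac1{\sigma^2}\int_0^T\langle y,\dd Y\rangle
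-\frac1{2\sigma^2}\int_0^T\|y\|_K^2\,\dd t\Big),\qquad
\mathcal E_T(y)=\int_0^T\|Ru-y\|_K^2\,\dd t .
\]
By the strong law for continuous local martingales, almost surely as $T\to\infty$,
\begin{equation}\label{LR}
\log\frac{L_T(Ru)}{L_T(y)}
=\frac{\mathcal E_T(y)}{2\sigma^2}+\frac1\sigma\int_0^T\langle Ru-y,\dd\widetilde W\rangle
=(1+o(1))\frac{\mathcal E_T(y)}{2\sigma^2}+O(1).
\end{equation}
Under the equivalent measure $\PP^0=L_T(Ru)^{-1}\PP$, the pair $(u,W)$ keeps its
law, and $Y/\sigma$ is a cylindrical Wiener process on $[0,T]$ independent of it.

\begin{proof}[Proof of Theorem \ref{thm:noise}(i)]
\emph{Step 1: a random model trajectory.} For each integer $l\ge1$, take
$\alpha'=1/l$ in \eqref{blocks}, and choose $\tau=\tau_l$ with
$\tau^{-1}\EE_\gamma\psi_0\le\Lambda(1/l)+1/l$. Given $W$, define a random path
$\tilde u$ as follows. Draw positive integers $(l,n_0,i)$ with probability
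$2^{-l-n_0-i}$. Set $\tilde u(t)=\varphi_{0,t}(0)$ for $t<n_0\tau$, and
$\tilde u(n_0\tau)=z_i$. Between later multiples of $\tau$, let $\tilde u$ solve
\eqref{NS}. At each time $(n+1)\tau$ with $n\ge n_0$, draw a point uniformly from
$\mathcal S_n(\tilde u(n\tau))$. Move $\tilde u$ to that point if the jump has norm
at most $1$.

Let $\mathbb Q$ denote the average over these draws. On $[0,T]$ it involves
countably many paths and depends only on $W|_{[0,T]}$. Comparing $\tilde u$ with
$\varphi_{0,\cdot}(0)$ by means of \eqref{Lip}, we get
$\int_0^T\|\tilde u\|_V^2\,\dd t\le C(T,W)\,i^2$. Hence
\begin{equation}\label{prior}
\mathbb Q\Big[\int_0^T\|\tilde u\|_V^2\,\dd t\Big]<\infty .
\end{equation}

\emph{Step 2: the estimator.} Define
\[
Z_t=\mathbb Q\big[L_t(R\tilde u)\big],\qquad
U(t)=Z_t^{-1}\,\mathbb Q\big[L_t(R\tilde u)\,\tilde u(t)\big].
\]
These formulas do not involve $u_0$. Work under $\PP^0$, conditionally on $W$. Each
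$L_t(R\tilde u)$ has mean one, and $Z$ is bounded away from zero on $[0,T]$. So
Jensen's inequality and \eqref{prior} show that $U$ is an estimator. Moreover,
Doob's $L\log L$ inequality gives
\[
\EE^0\sup_{t\le T}L_t(y)\le C\Big(1+\sigma^{-2}\int_0^T\|y\|_K^2\,\dd t\Big)
\]
for deterministic $y$. By \eqref{prior}, the series that defines $Z$ therefore
converges in the martingale space $\mathcal H^1$. Summing the equations
$\dd L(y)=\sigma^{-2}L(y)\langle y,\dd Y\rangle$ gives
$\dd Z=\sigma^{-2}Z\langle RU,\dd Y\rangle$. Thus $Z_T=L_T(RU)$, which is Kailath's
formula \cite{Kai}.

\emph{Step 3: one good path.} Fix $l$. By \eqref{LLN} there is a.s.\ an $n_0$ with
$16qM_{n\tau,(n+1)\tau}\rho_n\le1$ for all $n\ge n_0$. Choose $i$ with
$\|z_i-u(n_0\tau)\|_H\le\rho_{n_0}$. At each later draw, choose the first point of
the list within $\rho_{n+1}$ of $u((n+1)\tau)$. It exists by Lemma \ref{lem:list}.
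The jump is accepted, since its norm is at most
$M_{n\tau,(n+1)\tau}\rho_n+\rho_{n+1}\le1$.

The resulting path $u^*$ is determined by $(u,W)$. By \eqref{Lip} and \eqref{LLN},
$\int_0^\infty\|u-u^*\|_V^2\,\dd t<\infty$. Hence $\log(L_T(Ru)/L_T(Ru^*))$ stays
bounded, by \eqref{LR}. Keeping only this path in the sum that defines $Z_T$, we find
\[
L_T(RU)=Z_T\ge2^{-l-n_0-i}\exp\Big(-\sum_{n\le T/\tau}\psi_n\Big)L_T(Ru^*).
\]
It follows that
\[
\limsup_{T\to\infty}\frac1T\log\frac{L_T(Ru)}{L_T(RU)}\le\Lambda(1/l)+\frac1l .
\]
Now let $l\to\infty$ and apply \eqref{LR} with $y=RU$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noise}(ii)]
We may assume $\beta>0$. Let $u$ be the stationary solution, extend $\widetilde W$
and $Y$ to negative times, and take $\eta$ from Proposition \ref{prop:mean}.

Since $R$ is determining, $u(0)$ is a limit in probability of continuous functions
of finitely many scalar increments of $W$ and of $\int Ru\,\dd t$ in the past. Fix
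one such function, involving a window $[-l,0]$, that misses $u(0)$ by more than
$\eta/2$ with probability less than $\eta/2$. Let $g_0$ be its value when the
increments of $\int Ru\,\dd t$ are replaced by those of $Y$. By continuity there is
$\sigma_0>0$ such that
\[
\PP\big(\|u(0)-g_0\|_H>\eta\big)<\eta\qquad\text{for }\sigma<\sigma_0 .
\]
For $k\ge l$ let $g_k$ be the shift of $g_0$ by $k$ time units, and set $g_k=0$ for
$1\le k<l$. For $k\ge1$, $g_k$ is a function of $(W,Y)$ on $[0,k]$.

Let $O_n$ be the event in \eqref{meanball} for these guesses. The shift of
$(u,W,\widetilde W)$ is the product of an ergodic and a mixing transformation, so it
is ergodic. Hence, a.s.\ on $\Gamma$, the event $O_n$ occurs for all large $n$. Take
$T=n$ in the definition of $\PP^0$, and condition on $(W(t))_{t\ge0}$ and
$Y|_{[0,n]}$. Proposition \ref{prop:mean} gives
\[
\EE\Big[\mathbf 1_{O_n}\frac{L_n(RU)}{L_n(Ru)}\Big]
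=\EE^0\big[\mathbf 1_{O_n}L_n(RU)\big]
\le C_\Gamma e^{-\beta n}\,\EE^0\big[L_n(RU)\big]\le C_\Gamma e^{-\beta n},
\]
because $L(RU)$ is a positive local martingale under $\PP^0$. By Markov's inequality
and the Borel--Cantelli lemma,
\[
\liminf_{n\to\infty}\frac1n\log\frac{L_n(Ru)}{L_n(RU)}\ge\beta
\qquad\text{a.s.\ on }\Gamma .
\]
The events $\Gamma$ form a cover and $\mathcal E_T$ is nondecreasing in $T$, so
\eqref{LR} concludes the proof.
\end{proof}

\subsection{Accuracy in expectation}
Let $u_0$ have law $\gamma$, and let $\hat u(t)$ be the conditional expectation of
$u(t)$ given $(W(s),Y(s))_{0\le s\le t}$. This is the optimal nonlinear filter. By
stationarity, $\EE\|Ru(t)-R\hat u(t)\|_K^2$ is the least mean square error for
$Ru(0)$ given the increments of $(W,Y)$ in $[-t,0]$. It therefore decreases to a
limit $e_\sigma$ as $t\to\infty$.

\begin{coro}\label{cor:filter}
Under Assumption \ref{ass:A}, $e_\sigma\le2\sigma^2\Lambda(0)\le2c_1\mu_*\sigma^2$
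for every $R$ and every $\sigma>0$. If moreover $(N_0)$ holds and $R$ is
determining, then
\[
\lim_{\sigma\to0}\frac{e_\sigma}{\sigma^2}=2\sum_{j\ge1}\chi_j^+ .
\]
\end{coro}

\begin{proof}
Let $U$ be the estimator of Theorem \ref{thm:noise}(i). Let $\Pi_r$ be the nearest
point projection of $K$ onto its closed ball of radius $r$. Then
\[
\|\Pi_rRU-Ru\|_K\le\|RU-Ru\|_K+\|\Pi_rRu-Ru\|_K .
\]
The time averages of $\|\Pi_rRU-Ru\|_K^2$ have expectation at least $e_\sigma$. They
are uniformly integrable, being dominated by those of the stationary process
$2r^2+2\|Ru\|_K^2$. Minkowski's inequality, the ergodic theorem and the reverse
Fatou lemma give
\[
\sqrt{e_\sigma}\le\sigma\sqrt{2\Lambda(0)}
+\big(\EE_\gamma\|\Pi_rRu(0)-Ru(0)\|_K^2\big)^{1/2}.
\]
Letting $r\to\infty$ and using \eqref{Lbound} proves the upper bounds. The lower
bound follows from Theorem \ref{thm:noise}(ii), applied to a progressive version of
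$\hat u$, and from Fatou's lemma.
\end{proof}

\begin{remark}
The proofs use the domain only through \eqref{B}, the bound $\lambda_j\ge cj$ and
the Lieb--Thirring inequality. All three hold for mean-zero fields on the square
torus. Condition $(N_\alpha)$ is used only in Lemma \ref{lem:reach}, whose
conclusion also holds whenever $\phi\mapsto\mathcal A(G\phi)$ has dense range. On
the torus, with $f=0$ and the four-dimensional noise of Hairer and Mattingly, this
density is proved in \cite{MP}, and Assumption \ref{ass:A} follows from \cite{HM}.
Our results therefore hold in that case too, at every viscosity.
\end{remark}

\appendix
\section{A priori estimates}\label{app}

\subsection{Pathwise estimates}
On an interval $[s,t]$, let $X=C([s,t];H)\cap L^2(s,t;V)$, with
$\|w\|_X^2=\sup\|w\|_H^2+\nu\int\|w\|_V^2$.

\begin{lemma}\label{lem:flow}
The solution of \eqref{NS}, as an element of $X$, is a $C^1$ function of its initial
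value and of an additional force $g\in L^2(s,t;V^*)$. Its derivative is given by
\eqref{lin}. There is $C_\nu\ge2$, depending only on $\nu$, such that for every
solution $u$ and every $\xi\in H$,
\begin{align}
\|\varphi_{s,\cdot}(u(s)+\xi)-u\|_X&\le M_{s,t}\|\xi\|_H,\label{Lip}\\
\|D\varphi_{s,t}(u(s)+\xi)-J_{s,t}\|&\le M_{s,t}\|\xi\|_H
\qquad\text{if }M_{s,t}\|\xi\|_H\le1 .\label{C11}
\end{align}
For $t>s$, the map $\varphi_{s,t}$ sends bounded sets to relatively compact sets.
\end{lemma}

\begin{proof}
Write $a=a_{s,t}$ and $|(\xi,g)|^2=\|\xi\|_H^2+\frac2\nu\|g\|^2_{L^2(V^*)}$. Let
$v,v'\in X$, and let $w$ solve $\partial_tw+\nu Aw+B(v',w)+B(w,v)=g$ with
$w(s)=\xi$. By \eqref{B},
\[
\frac{\dd}{\dd t}\|w\|_H^2+\frac\nu2\|w\|_V^2
\le\frac1\nu\|v\|_V^2\|w\|_H^2+\frac2\nu\|g\|_{V^*}^2 .
\]
Hence
\begin{equation}\label{energy}
\|w\|_X\le2\exp\Big(\frac1{2\nu}\int_s^t\|v\|_V^2\Big)|(\xi,g)| .
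\end{equation}
Also, \eqref{B} gives $\|B(v,v')\|_{L^2(V^*)}\le\nu^{-1/2}\|v\|_X\|v'\|_X$.

Let $u+r$ be the solution with data perturbed by $(\xi,g)$. Applying \eqref{energy}
with $v=u$ and $v'=u+r$, we get $\|r\|_X\le2e^{a/2}|(\xi,g)|$. This proves
\eqref{Lip}. The difference between $r$ and its linearization solves \eqref{lin}
with force $-B(r,r)$. It is thus $O(|(\xi,g)|^2)$, which proves differentiability.

Suppose now that $|(\xi,g)|\le e^{-a/2}$. Then
$\frac1\nu\int\|u+r\|_V^2\le2a+8\nu^{-2}$. Let $w$ and $w'$ solve the equations
linearized along $u$ and along $u+r$, with the same data of norm one. By
\eqref{energy}, $\|w'\|_X\le Ce^a$. The difference $w'-w$ solves \eqref{lin} with
force $-B(r,w')-B(w',r)$, so $\|w'-w\|_X\le Ce^{2a}|(\xi,g)|$ with $C=C(\nu)$. This
gives \eqref{C11} and the continuity of the derivative.

Finally, let $(x_i)$ be bounded in $H$. The functions
$r_i=\varphi_{s,\cdot}(x_i)-\varphi_{s,\cdot}(0)$ are bounded in
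$X\cap H^1(s,t;V^*)$, so a subsequence converges in $L^2(s,t;H)$. By \eqref{energy},
$\|r_i(t)-r_j(t)\|_H\le C\|r_i(t')-r_j(t')\|_H$ for every $t'\in[s,t]$. Integration
in $t'$ shows that the subsequence converges at time $t$.
\end{proof}

\begin{lemma}\label{lem:vol}
There are an absolute constant $c_1$ and a constant $c_D>0$, depending on $D$, such
that for $s<t$ and $d\ge1$,
\[
\sum_{j\le d}\log s_j(J_{s,t})\le c_1a_{s,t}-c_D\nu d^2(t-s).
\]
Consequently $J_{s,t}$ is compact and, for $k\ge0$,
\begin{equation}\label{Psi}
\Psi(e^kJ_{s,t})\le c_1a_{s,t}+\frac{k^2}{4c_D\nu(t-s)} .
\end{equation}
\end{lemma}

\begin{proof}
This is the classical trace estimate \cite[Chapter VI]{Tem}. Consider the volume
spanned by $d$ solutions of \eqref{lin} with $g=0$. While it is positive, its
logarithmic derivative is
\[
-\sum_{j\le d}\big(\nu\|v_j\|_V^2+\langle B(v_j,u),v_j\rangle\big),
\]
where $(v_j)$ is an $H$-orthonormal basis of their span. The Lieb--Thirring
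inequality states that $\|\sum_j|v_j|^2\|_{L^2}^2\le2c_1\sum_j\|v_j\|_V^2$. The
derivative is therefore at most
\[
\frac{c_1}\nu\|u\|_V^2-\frac\nu2\sum_{j\le d}\|v_j\|_V^2
\le\frac{c_1}\nu\|u\|_V^2-\frac\nu2\sum_{j\le d}\lambda_j .
\]
Integrate in time and use $\lambda_j\ge cj$. In particular $s_d(J_{s,t})\to0$.
Adding $kd$ and maximizing over $d$ gives \eqref{Psi}.
\end{proof}

\subsection{Long-time averages}

\begin{lemma}\label{lem:mean}
For $\alpha\ge0$, we have
$\tau^{-1}\EE_\gamma\Psi(24e^{\alpha\tau}J_{0,\tau})\to\Lambda(\alpha)$ as the integer
$\tau$ tends to infinity.
\end{lemma}

\begin{proof}
Choose $d$ with $\chi_{d+1}<-\alpha$. For large $\tau$ only the first $d$ singular
values contribute, so $\tau^{-1}\Psi(24e^{\alpha\tau}J_{0,\tau})\to\Lambda(\alpha)$
a.s. By \eqref{Psi} these variables are at most $C+c_1a_{0,\tau}/\tau$. They are
therefore uniformly integrable.
\end{proof}

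\begin{lemma}\label{lem:LLN}
Under Assumption \ref{ass:A}, the relations \eqref{LLN} hold almost surely for every
$u_0\in H$.
\end{lemma}

\begin{proof}
We follow Breiman's argument for the strong law of Feller chains. Let $\psi(x)$
denote either $a_{0,\tau}$ or $\Psi(24qJ_{0,\tau})$, computed for the solution that
starts from $x$. By Lemma \ref{lem:flow}, $\psi$ is a.s.\ continuous in $x$. It\^o's
formula gives
\begin{equation}\label{mom}
\EE\|\varphi_{0,t}(x)\|_H^p\le e^{-ct}\|x\|_H^p+C_p,\qquad p\ge2
\end{equation}
(see \cite[Appendix A]{BFLZ}). The energy identity and \eqref{Psi} then give
$\EE\psi(x)^2\le C(1+\|x\|_H^4)$. Hence $\bar\psi(x)=\EE\psi(x)$ is continuous and
has at most quadratic growth.

Put $x_k=u(k\tau)$ and $\gamma_n=\frac1n\sum_{k<n}\delta_{x_k}$. Consider a sequence
bounded in $L^2$ whose $k$-th term is measurable at time $(k+1)\tau$. By the strong
law for martingale differences, its Ces\`aro means change by $o(1)$ a.s.\ when each
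term is replaced by its conditional expectation at time $k\tau$. We use this fact
four times.

First, we apply it to $\|x_{k+1}\|_H^4$. With \eqref{mom}, it shows that
$\limsup_n\int\|x\|_H^4\,\dd\gamma_n\le C$.

Second, by Lemma \ref{lem:flow}, the closure of the image of a ball under
$\varphi_{0,\tau}$ is a random compact set. With probability at least
$1-\varepsilon$ it lies in a deterministic compact set $\mathcal K$. Applying the
fact to $\mathbf 1_{\{x_{k+1}\notin\mathcal K\}}$, we see that $(\gamma_n)$ is
a.s.\ tight.

Third, we apply it to $\phi(x_{k+1})$, for $\phi$ in a countable family of bounded
continuous functions that separates measures. Every limit point of $(\gamma_n)$ is
then invariant for the Feller transition kernel at time $\tau$. So
$\gamma_n\to\gamma$.

Fourth, we apply it to the values of $\psi$ on the successive blocks. Their
Ces\`aro means equal $\int\bar\psi\,\dd\gamma_n+o(1)$. By the fourth moment bound,
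they converge to $\int\bar\psi\,\dd\gamma$.

This proves the first two relations in \eqref{LLN}, and the third follows from the
second.
\end{proof}

\end{document}
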